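# Making the Generator-Predictor Theorem Simple or You Can Only Err Once per Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator-predictor theorem of Zimmermann and Cremers concerns an effective learning system Λ(Σ) built from an admissible logic frame Σ. It says that Λ(Σ) learns an infinite bit sequence whenever Σ proves the totality of a recursive function dominating the running time of some program for that sequence. We give a short, self-contained proof for the same system under the same hypothesis. A program's weight is at least halved between any two of its wrong predictions, so the wrong predictions of all programs at all times have total weight at most 2. This single estimate replaces the analysis of the limiting posterior in the original proof, and it gives convergence uniformly in the prediction horizon.

## 1 Introduction

A sequence predictor is effective if an algorithm computes its forecast from the bits seen so far. Solomonoff induction [9] is not effective, because it consults programs that may never deliver their next bit. J. Zimmermann and A. B. Cremers [10] obtain an effective variant by imposing a time limit that grows as a background theory proves more functions total. A program that misses the limit is suspended, and its weight is halved each time it returns. Their generator-predictor theorem says that, for an admissible background theory, this system learns every sequence generated within a provably total recursive time bound.

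The forecast of the system is a weighted vote of programs, so its analysis comes down to two questions:

1. Does the total weight of the voters stay away from zero?
2. How much weight is ever cast for a wrong bit?

We answer the first question as in [10]. The original proof then divides the programs into two classes, distinguishes three kinds of limiting behavior, and truncates the program space in order to locate the limiting posterior. Our contribution is that none of this is needed. A geometric series answers the second question, and the theorem follows at once. The only auxiliary facts used are Kraft's inequality and the union bound. Sections 2 to 4 recall the definitions, Section 5 contains the whole proof, and Section 6 compares it with the original, which is the only earlier proof known to us.

Accounting for errors through the weight lost by wrong voters is a classical idea. It underlies the prediction strategies of J. M. Barzdiņš and R. V. Freivalds [1] and the weighted majority algorithm of N. Littlestone and M. K. Warmuth [7]. The link between predictability and recursive time bounds is also classical, see [2]. For a Bayesian mixture with a fixed prior, M. Hutter [4, Section 2] gives a short proof of summable errors and multi-step convergence on deterministic sequences of positive prior weight. That proof uses the monotonicity of the mixture's total weight along the sequence. It does not apply directly here, because programs enter and return. Such changing pools are studied under the names of sleeping and growing experts [3, 8]. Recently A. Leshem [5] used a growing pool to obtain sublinear regret against all primitive recursive forecasters, which concerns a different predictor and a different criterion. We use none of these results in the proof.

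## 2 Programs as Generators

Fix a universal monotone Turing machine U, so that output bits are written in order and never changed. Its programs form a decidable prefix-free set of binary strings, and |p| denotes the length of the program p. As for every prefix-free set, Kraft's inequality holds [6]:

$$\sum_p 2^{-|p|}\le 1 .$$

A program may write finitely or infinitely many bits. For an infinite bit sequence $s=s_1s_2\ldots$, let $[s]$ be the set of programs with output s, and write $s_{i:j}=s_i\ldots s_j$.

## 3 Probabilistic Learning Systems

All definitions below are those of [10], in slightly shorter notation.

**Definition 1.** A *probabilistic learning system* Λ assigns to each finite bit string x two nonnegative rationals Λ(x,0) and Λ(x,1) with sum 1. It is *effective* if this assignment is total recursive.

Forecasts for k bits are formed by the chain rule. Along a sequence s this gives

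$$\Lambda^{(k)}(s_{1:n},s_{n+1:n+k})=\prod_{m=n}^{n+k-1}\Lambda(s_{1:m},s_{m+1}).$$

**Definition 2.** The sequence s is *learnable* by Λ if for every ε > 0 there is an $n_0$ such that

$$\Lambda^{(k)}(s_{1:n},s_{n+1:n+k})>1-\varepsilon\qquad\text{for all } n\ge n_0 \text{ and all } k\ge 1 .$$

## 4 The Σ-driven Learning System

**Definition 3.** A *logic frame* Σ consists of structures, sentences, a satisfaction relation, a deduction system ⊢ and a set Φ of axioms. It is *admissible* if:

- deduction is sound, Φ is enumerable, and the consequences of an enumerable set of axioms can be enumerated effectively;
- each partial recursive function f has a sentence $\phi_{tot}(f)$ such that $\Phi\vdash\phi_{tot}(f)$ implies that f is total.

We say that Σ *proves the totality* of f if $\Phi\vdash\phi_{tot}(f)$. As the construction in [10] presupposes, functions are given by indices, and totality sentences can be recognized and their indices read off.

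Let Σ be admissible, and let $\phi_1,\phi_2,\ldots$ be the effective enumeration of its theorems. The *guard function* is

$$g(n)=\max\{\,f(n) : \phi_{tot}(f)\in\{\phi_1,\ldots,\phi_n\}\,\},\qquad \max\emptyset=0 .$$

It is total recursive, since computing g(n) takes finitely many evaluations of total functions.

The system Λ(Σ) predicts (½, ½) on the empty string. On reading the bit $s_n$, it performs *step n*. This step involves the programs with $|p|\le n$, and a program that enters for the first time starts as a candidate.

1. **Labels.** Each program not yet discarded is run until it has written n bits, for at most g(n) transitions. It is labeled *suspended* if no nth bit appears, *candidate* if its nth bit is $s_n$, and *discarded* otherwise. Discarding is permanent.

2. **Weights.** Let switch(p,n) count the changes of p from suspended to candidate up to and including step n. Each candidate p receives the weight
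$$2^{-|p|-\mathrm{switch}(p,n)},$$
called its preliminary posterior probability in [10]. All other programs have weight 0.

3. **Prediction.** Each candidate *votes* for the next value of its guarded version. This is its (n+1)st output bit if that bit appears within g(n+1) transitions, and 0 otherwise. The forecast $\Lambda(\Sigma)(s_{1:n},b)$ is the fraction of the total weight that votes for b. If there are no candidates, it is ½.

A *candidate at step n* is a program that has this label after item 1. One could also read the test in item 1 as comparing all n output bits with $s_{1:n}$. The proof below holds word for word under either reading.

Each step consists of finitely many time-bounded simulations and rational operations, so Λ(Σ) is effective.

## 5 Generator-Predictor Theorem

**Definition 4.** The *generator function* $G_p$ maps n to the number of transitions U takes on p to write n bits, or to ∞ if it never does. A function f *dominates* $G_p$ if $f(n)\ge G_p(n)$ for all sufficiently large n.

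**Generator-Predictor Theorem** (Zimmermann and Cremers [10])**:** Suppose that Σ is an admissible logic frame, that s is an infinite bit sequence, and that for some $q\in[s]$ the frame Σ proves the totality of a recursive function f dominating $G_q$. Then s is learnable by the effective probabilistic learning system Λ = Λ(Σ).

**Proof:** Run Λ on s. Say that p *errs* at step n if it is a candidate at step n and its vote differs from $s_{n+1}$. Let $W_n$ be the total weight at step n, and let $E_n$ be the weight of the programs that err at step n.

*The total weight stays away from zero.* The sentence $\phi_{tot}(f)$ is eventually enumerated, so $g(n)\ge f(n)\ge G_q(n)$ for all large n. Since q generates s, it is never discarded. Hence q is a candidate at every step from some step N on. It makes no further switches, so its weight is a constant c > 0, and

$$W_n\ge c\qquad\text{for all } n\ge N. \tag{1}$$

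*The erring weight is summable.* A candidate at step n+1 writes $s_{n+1}$ as its (n+1)st bit within g(n+1) transitions, so it did not err at step n. Thus a program that errs is suspended or discarded at the next step, and it cannot err again without a switch. Each program therefore errs at most once for each value j of its switch counter. Summing program by program and using Kraft's inequality,

$$\sum_{n\ge1}E_n\;\le\;\sum_p\sum_{j\ge0}2^{-|p|-j}\;\le\;2. \tag{2}$$

Now use (1) and the union bound $\prod(1-a_m)\ge1-\sum a_m$ for $a_m\in[0,1]$. For all $n\ge N$ and $k\ge1$,

$$\Lambda^{(k)}(s_{1:n},s_{n+1:n+k})=\prod_{m=n}^{n+k-1}\Bigl(1-\frac{E_m}{W_m}\Bigr)\;\ge\;1-\frac1c\sum_{m\ge n}E_m .$$

The right-hand side does not depend on k, and by (2) it tends to 1 as n → ∞. □

The proof also bounds the cumulative error from step N on:

$$\sum_{n\ge N}\bigl(1-\Lambda(s_{1:n},s_{n+1})\bigr)\le 2/c .$$

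The logic frame was used only to supply a total recursive guard that dominates $G_q$. Estimate (2) holds for every guard and every sequence.

## 6 Learnability and Posterior Concentration

The original proof considers the set $L_\Sigma(s)$ of those $p\in[s]$ whose generator function has a provably total recursive dominator. It aims to show that the posterior probability of this set tends to 1. Its first step is the argument for (1). Its second step asserts that every other program is discarded, is suspended forever, or switches infinitely often. It then combines these pointwise limits by splitting the programs into short and long ones and bounding each part by ε/2. Besides replacing that second step, estimate (2) avoids two further difficulties.

First, concentration of the posterior does not by itself give Definition 2. Put $e_n=1-\Lambda(s_{1:n},s_{n+1})$. Since $1-e_n\le\exp(-e_n)$, Definition 2 with ε = ½ forces $\sum_{n\ge n_0}e_n\le\ln2$. So the errors must be summable, and convergence to zero is not enough. The proof in [10] ends with the convergence of the posterior and leaves this passage untreated.

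Second, the posterior need not concentrate on $L_\Sigma(s)$, because the guard can dominate a function that no provably total function dominates. For an example, take two programs $q,r\in[s]$, where r contains delay loops so that $G_r(n)>G_q(n)$ infinitely often. For $i\ge1$ define the uniformly recursive total functions

$$f_i(n)=\begin{cases}G_r(n)&\text{if } n\le i,\\ G_q(n)&\text{if } n>i.\end{cases}$$

Let Σ have the sentences and semantics of first-order arithmetic, the axioms $\phi_i=\phi_{tot}(f_i)$ enumerated in this order, and the deduction system that derives only its premises. This frame is admissible. Each $f_i$ dominates $G_q$ and none dominates $G_r$, so $q\in L_\Sigma(s)$ and $r\notin L_\Sigma(s)$. However, $g(n)\ge f_n(n)=G_r(n)$ for every $n\ge1$, so r is a candidate at every step from its entry on. As $W_n\le1$, its posterior probability is then always at least $2^{-|r|}$.

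This example affects an intermediate claim of [10], not the theorem. The proof in Section 5 never has to determine which programs keep their weight.

## 7 Conclusion

The generator-predictor theorem follows from two facts about the weights of Λ(Σ). A generator with a provably total recursive time bound eventually keeps a fixed positive weight, and all wrong votes together weigh at most 2. The second fact also explains the switch penalty of Zimmermann and Cremers: it gives each program p a lifetime error budget of $2\cdot2^{-|p|}$, however often p is suspended and readmitted.
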